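# Learning gene-specific sample correlation from one data matrix: a sharp threshold for oracle inference in Gaussian models with unknown variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that adjust omic data for both latent factors and gene-specific correlation between samples write each gene's $n\times n$ residual covariance as a combination of $b$ known matrices. We show that these matrices can be learned from the $p\times n$ data matrix itself. Our model has independent genes with Gaussian residuals, loadings and well-conditioned covariances drawn from an unknown law, a bounded number of factors of diverging strength, and a vanishing fraction of non-null genes. The operator norm and normalized Frobenius norm must be comparable on the span of the unknown matrices, which for fixed $b$ is the usual identifiability condition. In this model, the generalized least squares estimator that knows the factors and the gene's covariance can be matched uniformly if and only if $b/n+nb/p\to0$. When also $b=o(n^{1/2})$, a polynomial-time spectral method matches it. Below the threshold we construct asymptotically valid, though inefficient, gene-specific confidence intervals. These need only $n,p\to\infty$ in the absence of latent factors, and otherwise need $p\gg n^{2/3}$ and factor strengths of larger order than $1+n/p$.

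**Keywords:** Latent factors, variance components, unknown correlation, generalized least squares, minimax lower bound

## 1. Introduction

Samples in gene expression and DNA methylation studies are often correlated. They may come from relatives, from several tissues of one donor, or from repeated visits. The correlation also differs between genes. A heritable gene and an environmentally regulated gene, measured on the same individuals, have different covariance matrices. Latent factors such as batch and cell composition act on top of this dependence, and the standard corrections for them assume independent samples (Leek and Storey, 2008; Sun et al., 2012; Wang et al., 2017).

McKennan and Nicolae (2018) treated both problems with the model

$$y_g=X\beta_g+C\ell_g+e_g,\qquad e_g\sim N(0,V_g),\qquad V_g=\sum_{j=1}^b v_{g,j}B_j\qquad(g=1,\dots,p),\tag{1}$$

in which $y_g\in\mathbb R^n$ and the factors $C$ are unobserved. They proved that inference on $\beta_g$ can be as accurate as if $C$ and $V_g$ were known. McKennan (2020) extended the factor analysis to factors of very different strengths. In both papers $b$ is bounded and the analyst supplies $B_1,\dots,B_b$.

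The twin study of McKennan and Nicolae shows what this requires. Six matrices are built by hand from records of mother, individual and age. If those records are missing, or if an unrecorded source of dependence affects genes unequally, the guarantee no longer applies. Learning the matrices instead looks difficult, because each $V_g$ is seen through a single vector, and averaging over genes reveals only the mean covariance.

Earlier work on unknown sample correlation assumes that all genes share one correlation matrix (Efron, 2009; Allen and Tibshirani, 2012). Hornstein et al. (2019) obtain guarantees for generalized least squares (GLS) when its inverse is sparse. DellaVigna et al. (2025) adjust standard errors when the matrix itself is sparse. Efficient inference with a learned, unit-specific covariance is available when that covariance is a function of observed covariates and the response has fixed dimension (Robinson, 1987; Zhou and Zhang, 2026). None of these results covers (1) with unknown $B_j$.

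We determine when the $B_j$ can be dispensed with. We assume that the pairs $(\ell_g,V_g)$ are independent draws from an unknown law, that the factor strengths diverge, that the fraction of non-null genes vanishes, and that the span of the $B_j$ satisfies the norm condition in Assumption 1 with a bounded constant. Then oracle inference is possible, in the minimax sense, exactly when

$$b/n+nb/p\to0.$$

For fixed $b$ this says $p/n\to\infty$, which McKennan and Nicolae already assume. We need no ordering, grouping or sparsity of the samples, no eigengap among the variance components, and no knowledge of $b$ or of the number of factors. Our estimator runs in polynomial time for $b=o(n^{1/2})$. The rest of the range uses a convex program that we do not know how to solve in polynomial time.

The method applies principal components analysis to the outer products of the genes' residuals and then regresses the outer products on the resulting scores. Principal components of covariance matrices were used to find shared linear structure by Soloveychik and Wiesel (2015), and a related decomposition appears in Tsiligkaridis and Hero (2013). Kernel matrices are known to separate observations by covariance (Cohen-Steiner and de Vitis, 2019), and Hoff and Niu (2012) regress covariances on observed predictors. Inference raises two further difficulties. GLS needs accuracy in a specific, gene-dependent direction, which a Frobenius bound does not give. Also, the weights for gene $g$ must be estimated from the vector that they multiply, and samples with unknown dependence cannot be split into independent halves.

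Section 2 gives the model. Section 3 presents the estimator and its theory. Section 4 gives the lower bound and the intervals that remain valid below the threshold. All proofs are in the Supplementary Material.

## 2. Notation and problem set-up

### 2.1. Basic notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices put

$$\langle A,B\rangle=n^{-1}\operatorname{Tr}(AB),\qquad \|A\|_n=\langle A,A\rangle^{1/2},$$

where $n$ is always the sample size. The operator $A\otimes A$ maps $B$ to $\langle A,B\rangle A$. For linear maps to or from a space of symmetric matrices, the adjoint $^*$ and the norm $\|\cdot\|_{\rm op}$ refer to this inner product. The columns of $Q_U$ are an orthonormal basis of the null space of $U^\top$.

Limits are taken along arbitrary sequences of models with $n,p\to\infty$, and "w.h.p." means with probability tending to one. The symbol $\lesssim$ hides factors depending only on the constants $c$ and $a$ introduced below.

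### 2.2. A model for the data

We observe $y_g=X\beta_g+C\ell_g+e_g$ for $g=1,\dots,p$. The full-rank matrix $X\in\mathbb R^{n\times d}$ is known. The matrix $C\in\mathbb R^{n\times K}$ and the effects $\beta_g$ are non-random and unknown. The pairs $(\ell_g,V_g)$ are independent and identically distributed with an unknown law, and given them the $e_g\sim N(0,V_g)$ are independent. Nuisance covariates are assumed to have been rotated out.

After rotating the samples and rescaling $\beta_g$ and $\ell_g$, we may take

$$X=\begin{pmatrix}I_d\\0\end{pmatrix},\qquad C=\begin{pmatrix}\Omega\\U\end{pmatrix},\qquad U^\top U=I_K,\qquad \mathbb E\,\ell_g\ell_g^\top=\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_K),$$

with $\gamma_1\ge\dots\ge\gamma_K>0$. In these units standard errors are of order one, and a pervasive factor has $\gamma_k\asymp n$. If $K=0$ we set $\gamma_K=\infty$. We split vectors as $y_g=(y_{g1},y_{g2})$ with $y_{g1}\in\mathbb R^d$, and label matrix blocks by superscripts.

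**Assumption 1.** There are a constant $c\ge2$ and numbers $b\ge1$, $\kappa\ge1$ and $s$, the last three possibly depending on $n$, such that the following hold.

(a) $d,K,\|\Omega\|\le c$ and $c^{-1}I_n\preceq V_g\preceq cI_n$.

(b) There are a non-random symmetric matrix $V_0$ and a linear space $\mathcal B$ of symmetric matrices, with $\dim\mathcal B\le b$, such that $V_g-V_0$ is within operator-norm distance $cn^{-1/2}$ of $\mathcal B$, and

$$\|B\|^2\le\kappa\|B\|_n^2\qquad\text{for all }B\in\mathcal B.\tag{2}$$

(c) $\mathbb E\{\exp(\ell_g^\top\Gamma^{-1}\ell_g/c)\mid V_g\}\le2$.

(d) At most $sp$ of the $\beta_g$ are non-zero. Their sizes are unrestricted.

Neither $V_0$ nor $\mathcal B$ is known. Condition (2) says that differences between genes are spread over many directions, so that one vector carries information about them. It holds in the following examples, with the samples in any unknown order.

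- In model (1) with $\|B_j\|\le c$ and Gram matrix $(\langle B_i,B_j\rangle)\succeq c^{-1}I_b$, as in McKennan (2020), one can take $\kappa=bc^3$.
- With $q$ tissues per donor and an unrestricted gene-specific tissue covariance, one can take $b=q(q+1)/2$ and $\kappa=q$.
- For first-order autoregressions with gene-specific coefficients bounded away from $\pm1$, banded Toeplitz matrices give $b,\kappa=O(\log n)$.
- The span of any $b\le n/3$ independent Gaussian symmetric matrices has $\kappa=O(1)$ w.h.p.

Loadings may depend on $V_g$, and $\gamma_1/\gamma_K$ may be unbounded.

Our benchmark is the oracle estimator $\beta_g^{\rm or}$, the GLS estimator of $\beta_g$ with design $[X\;C]$ and covariance $V_g$. Given $V_g$, it has law $N(\beta_g,M_g)$ for a matrix $M_g$ whose eigenvalues are of order one.

Fix a gene $g$, null or not. Let $I_1,\dots,I_4$ be disjoint sets of $m=2\lfloor p/10\rfloor$ genes that do not contain $g$. Rotating five folds handles all genes. Throughout, $a$ is a sufficiently large constant depending only on $c$.

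## 3. Estimating the latent factors, the covariances and the effects

### 3.1. Removing the latent factors

We begin with principal components and a robust regression, following Sun et al. (2012) and Wang et al. (2017).

**Algorithm 1.**

(a) Let $\hat U$ contain the eigenvectors of $m^{-1}\sum_{h\in I_1}y_{h2}y_{h2}^\top$ with eigenvalue above $a(1+n/p)$. Let $\hat K$ be their number.

(b) With $\rho(x)=(1+x^2)^{1/2}$, let row $i$ of $\hat\Omega$ minimize $\sum_{h\in I_2}\rho(y_{h1,i}-\omega^\top\hat U^\top y_{h2})$ over $\omega$.

(c) Define the matrix $J$ by $r_h=Jy_h=\big(y_{h1}-\hat\Omega\hat U^\top y_{h2},\;Q_{\hat U}^\top y_{h2}\big)$.

The factor signal left in the two blocks of $r_h$ is measured by

$$\zeta_1=\|(\Omega-\hat\Omega\hat U^\top U)\Gamma^{1/2}\|^2,\qquad\zeta_2=\|Q_{\hat U}^\top U\Gamma^{1/2}\|^2.$$

**Lemma 1.** *Suppose Assumption 1 holds, $s\to0$ and $\gamma_K/(1+n/p)\to\infty$. Then w.h.p. $\hat K=K$ and $\|\hat\Omega\|\le2c$, and*

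$$\zeta_1=O_P(s^2+\gamma_K^{-1}+p^{-1}),\qquad\zeta_2=O_P(Kn/p+\gamma_K^{-1}).$$

### 3.2. Learning each gene's covariance

The next task is to estimate $\Sigma_g=JV_gJ^\top$. Let $\mathbb S$ be the space of symmetric matrices of order $n-d-\hat K$. The outer product $r_{h2}r_{h2}^\top$ is a very noisy estimate of $\Sigma_h^{22}$. Its noise, however, is spread over all of $\mathbb S$, while the differences between genes occupy about $b$ dimensions. Algorithm 2 looks for those dimensions.

For a level $L\ge1$, let $\bar r_h$ be $r_h$ with its first $d$ coordinates clipped to $[-L,L]$. This limits the influence of non-null genes. For a linear map $A:\mathbb R^k\to\mathbb S$, put $\kappa(A)=\max_{\|x\|=1}\|Ax\|^2$, where $\|Ax\|$ is the operator norm of the matrix $Ax$.

**Algorithm 2.**

(a) Split $I_3$ into pairs $(h,h')$ and form $N_i=r_{h2}r_{h2}^\top-r_{h'2}r_{h'2}^\top$ for $i=1,\dots,m/2$. Let $\hat A_1,\dots,\hat A_k$ be the orthonormal eigenvectors of $m^{-1}\sum_iN_i\otimes N_i$ with eigenvalue above $a\nu$, where $\nu=1/n+n/p$. Put $\hat Ax=\sum_jx_j\hat A_j$.

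(b) In the *fast version*, set $A=\hat A$ and $\lambda=n^{-1/2}$. In the *full version*, let $A$ minimize $\kappa(A)$ subject to $\|A-\hat A\|_{\rm op}\le1/2$, and set $\lambda=n^{-1}$.

(c) For $h\in I_4\cup\{g\}$, draw independent $\xi_h\in\mathbb R^k$ with density proportional to $\exp(-\|\xi\|/\sigma)$, where $\sigma^2=\lambda/(k+1)$. Form the scores

$$t_h=(1,t_h'),\qquad t_h'=A^*(r_{h2}r_{h2}^\top)+\xi_h.$$

(d) Regress $\bar r_h\bar r_h^\top$ on $t_h$ over $I_4$, and predict at $t_g$:

$$\hat\Sigma_g=\sum_{h\in I_4}\Big\{t_g^\top\Big(\sum_{h'\in I_4}t_{h'}t_{h'}^\top\Big)^{-1}t_h\Big\}\,\bar r_h\bar r_h^\top.$$

Step (a) can be computed from the squared inner products $(r_{h2}^\top r_{h'2})^2$, so the fast version takes polynomial time. Our results are stated in terms of

$$\epsilon^2=\kappa b\,(\lambda+n/p)+\gamma_K^{-1}+L^4s+e^{-L}.\tag{3}$$

Whenever $s\to0$, the last two terms vanish for $L$ growing slowly enough.

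**Theorem 1.** *Suppose Assumption 1 holds and $\epsilon\to0$. For either version of Algorithm 2, $k\le b$ w.h.p., and for every unit vector $u$ determined by $(J,V_g)$,*

$$\|(\hat\Sigma_g-\Sigma_g)u\|=O_P(\epsilon).$$

The direction $u$ may depend on the gene's own covariance, as the GLS weights do. We do not assume that step (a) finds every variance component. The proof shows that those it misses are too small to matter.

### 3.3. Oracle inference for the effect of interest

Let $(\hat\Sigma_g^{22})^+$ invert the eigenvalues of $\hat\Sigma_g^{22}$ that exceed $1/(2c)$ and set the others to zero. Define

$$\hat H=(\hat\Sigma_g^{22})^+\hat\Sigma_g^{21},\qquad\hat\beta_g=r_{g1}-\hat H^\top r_{g2},\qquad\hat M_g=\hat\Sigma_g^{11}-\hat\Sigma_g^{12}\hat H.$$

**Theorem 2.** *Under the conditions of Theorem 1,*

$$\|\hat\beta_g-\beta_g^{\rm or}\|+\|\hat M_g-M_g\|=O_P(\epsilon).$$

*In particular, $\hat M_g^{-1/2}(\hat\beta_g-\beta_g)$ converges in distribution to $N(0,I_d)$.*

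Theorem 2 does not follow from Theorem 1 alone. The weights $\hat H$ depend on $r_{g2}$, whose norm is of order $n^{1/2}$, so a small error in $\hat H$ could align with it. The noise $\xi_g$ prevents this. Given $t_g$, the law of the residual is strongly log-concave, and so it has bounded variance in every direction (Lemma S2). This noise distribution comes from differential privacy (Hardt and Talwar, 2010), and the use of added noise to control adaptive choices from Dwork et al. (2015). The proof also uses the evenness of variance estimates, as in Kackar and Harville (1981).

For bounded $b$ and $\kappa$, the fast version needs only $p/n\to\infty$, $\gamma_K\to\infty$ and $s\to0$. Theorem 3 of McKennan and Nicolae (2018) needs known $B_j$, bounded $\gamma_1/\gamma_K$, $n^{3/2}/(p\gamma_K)\to0$ and $s=o(\gamma_Kn^{-3/2})$. Our theorem does not contain theirs, because they allow non-random gene parameters and, when $K$ is known, bounded $\gamma_K$.

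## 4. The number of genes needed for efficient and for valid inference

### 4.1. A matching lower bound

**Theorem 3.** *There are absolute constants $\kappa_0$ and $\delta>0$ with the following property. Let $\mathcal M$ be the set of models satisfying Assumption 1 with $c=2$, $d=1$, $K=0$, $\kappa=\kappa_0$, a given $b$, and $\beta_h=0$ for all $h\ne g$. Put $\psi=\min(1,\,b/n+nb/p)$. For large $n$, every estimator $\check\beta_g$, randomized or not, satisfies*

$$\sup_{\mathcal M}\,P\big(|\check\beta_g-\beta_g^{\rm or}|\ge\delta\psi^{1/2}\big)\ge\delta.$$

*Moreover, for each $z>0$ there is $\delta_z>0$ such that, for large $n$, every estimator satisfies*

$$\inf_{\mathcal M}\,P\big(|\check\beta_g-\beta_g|\le zM_g^{1/2}\big)\le2\Phi(z)-1-\delta_z\psi,$$

*where $\Phi$ is the standard normal distribution function.*

Unless $\psi\to0$, therefore, no interval of the oracle's length has the oracle's coverage throughout $\mathcal M$. If $\psi\to0$, the full version with $L=\log n$ has $\epsilon^2\asymp\psi$ on $\mathcal M$, so the rate in Theorem 2 is optimal there. Since Theorem 2 holds along every sequence of models, the two theorems give the following.

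**Corollary 1.** *Fix $d=1$, $c\ge2$ and $\kappa\ge\kappa_0$. Let $1/p\le s\to0$ and $\gamma\to\infty$, and consider all models satisfying Assumption 1 with $\gamma_K\ge\gamma$. There is an estimator with $\check\beta_g-\beta_g^{\rm or}\to0$ in probability, uniformly over these models, if and only if*

$$b/n+nb/p\to0.$$

### 4.2. Valid inference below the threshold

Calibrating the unweighted estimator $r_{g1}$ is easier, since it requires only the $d\times d$ matrix $\Sigma_g^{11}$. We estimate this matrix by one pass of online kernel regression (Ying and Pontil, 2008). The result is a gene-specific form of genomic control (Devlin and Roeder, 1999).

**Algorithm 3.** Label the genes of $I_4$ as $1,\dots,m$, choose $\theta\ge1$ and set $f_0=0$. For $h=1,\dots,m$, let

$$f_h(x)=f_{h-1}(x)+\frac{\theta}{m}\Big\{1+\frac{(r_{h2}^\top x)^2}{n}\Big\}\big\{\bar r_{h1}\bar r_{h1}^\top-f_{h-1}(r_{h2})\big\}.$$

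Return $\tilde M_g=f_m(r_{g2})$.

**Theorem 4.** *Suppose Assumption 1 holds, with any $b$, and $\gamma_K/(1+n/p)\to\infty$. Let*

$$\iota=n^{-1/2}+p^{-1/2}+Knp^{-3/2}+\gamma_K^{-1/2}+L^4s+e^{-L}.$$

*If $\kappa/\theta\to0$ and $\theta^2\iota\to0$, then $\tilde M_g^{-1/2}(r_{g1}-\beta_g)$ converges in distribution to $N(0,I_d)$.*

For bounded $\kappa$, $s\to0$ and $K=0$, suitable $\theta$ and $L$ exist whatever the ratio of $p$ to $n$. This includes the models of Theorem 3 in which efficiency is impossible.

## 5. Discussion

Variation of $V_g$ across genes is usually treated as a complication. Under Assumption 1 it also reveals the dependence structure of the samples. For bounded $\kappa$, learning that structure costs nothing to first order once $b\ll n$ and $p\gg nb$, and neither condition can be removed.

Several restrictions remain. We use Gaussian residuals and independent genes. The guarantees concern a gene whose loading and covariance come from the same law as the others, and say nothing about a gene with a covariance unlike all the rest. They give coverage for one gene at a time, which does not imply false discovery rate control. The fraction of non-null genes must vanish. The thresholds depend on the bound $c$, and we have not studied their calibration on simulated or real data. Finally, it is open whether a polynomial-time method attains the threshold for every $b=o(n)$.

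## Supplementary Material

We use standard net bounds for sub-Gaussian matrices and the Hanson–Wright inequality (Vershynin, 2018, Chapters 4 and 6). The sub-exponential norm is $\|\cdot\|_{\psi_1}$. We also use two published results.

**Fact A** (Adamczak et al., 2011, Theorem 1). Let $X_1,\dots,X_N\in\mathbb R^{N_0}$ be independent, with $N\ge N_0$. Suppose $\|x^\top X_i\|_{\psi_1}\le c_1$ for all unit $x$, and $\max_i\|X_i\|\le c_1(NN_0)^{1/4}$ with probability at least $1-\exp(-N_0^{1/2})$. Then $\sup_{\|x\|=1}\sum_i(x^\top X_i)^2\le c_2N$ with probability tending to one as $N_0\to\infty$, where $c_2$ depends only on $c_1$.

**Fact B** (Brascamp and Lieb, 1976). If $\phi(x)-\|x\|^2/(2c_1)$ is convex, then the law with density proportional to $e^{-\phi}$ has covariance at most $c_1I$.

### S1. Proof of Lemma 1

Let $Y$, $\Lambda$ and $E$ have rows $y_{h2}$, $\ell_h$ and $e_{h2}$ for $h\in I_1$, so that $Y=\Lambda U^\top+E$. A net bound gives $\|E\|^2/m\le a(1+n/p)$ w.h.p. This settles the case $K=0$.

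For $K\ge1$, put $\hat\Gamma=\Lambda^\top\Lambda/m$ and $O=\Lambda(\Lambda^\top\Lambda)^{-1/2}$. Then

$$m^{-1}Y^\top Y=FF^\top+m^{-1}E^\top(I-OO^\top)E,\qquad F=U\hat\Gamma^{1/2}+m^{-1/2}E^\top O.$$

By Assumption 1(c), $\hat\Gamma\succeq\Gamma/2$ w.h.p. Conditioning on the $(\ell_h,V_h)$ gives $\mathbb E\|E^\top O\|_F^2\le cnK$. Hence the smallest singular value of $F$ is at least $\gamma_K^{1/2}/2$ w.h.p., and Weyl's inequality gives $\hat K=K$.

The display also gives $\|Q_{\hat U}^\top FF^\top\|\le2a(1+n/p)$. Therefore

$$\|Q_{\hat U}^\top F\|^2\lesssim(1+n/p)^2/\gamma_K\lesssim\gamma_K^{-1}+n/p.$$

The bound on $\zeta_2$ follows, because $\|F-U\hat\Gamma^{1/2}\|^2=O_P(n/p)$. Also $R=\hat U^\top U$ satisfies $\|I-R^\top R\|\le\zeta_2/\gamma_K=o_P(1)$.

Now condition on $I_1$. For $h\in I_2$, write

$$w_h=\Gamma^{-1/2}R^{-1}\hat U^\top y_{h2}=\Gamma^{-1/2}\ell_h+\Gamma^{-1/2}R^{-1}\hat U^\top e_{h2},\qquad\varepsilon_h=e_{h1}-\Omega R^{-1}\hat U^\top e_{h2}.$$

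Then $y_{h1}=\beta_h+\Omega\Gamma^{1/2}w_h+\varepsilon_h$. So row $i$ of $(\hat\Omega R-\Omega)\Gamma^{1/2}$ minimizes the convex function

$$G(x)=m^{-1}\sum_{h\in I_2}\rho(\beta_{hi}+\varepsilon_{hi}-x^\top w_h).$$

Since $|\rho'|\le1$, replacing each $\beta_h$ by zero and the multiplier $w_h$ by $\Gamma^{-1/2}\ell_h$ changes $\nabla G(0)$ by $O_P(s+\gamma_K^{-1/2})$. What remains has mean zero, because $\rho'$ is odd and $\varepsilon_h$ is symmetric given $(\ell_h,V_h)$. It is therefore $O_P(m^{-1/2})$.

For any constant $c_1$ and all $\|x\|\le1$,

$$\nabla^2G(x)\succeq\rho''(2c_1)\,m^{-1}\sum_h1\{\beta_h=0,\ |\varepsilon_{hi}|\le c_1,\ \|w_h\|\le c_1\}\,w_hw_h^\top.$$

We have $\mathbb E\,w_hw_h^\top\succeq I$, and $w_h$ and $\varepsilon_h$ have bounded fourth moments. For large $c_1$ the right side thus exceeds $\rho''(2c_1)I/2$ w.h.p. By convexity the minimizer is $O_P(s+\gamma_K^{-1/2}+p^{-1/2})$. This bounds $\zeta_1$ and implies $\|\hat\Omega\|\le2c$ w.h.p. ∎

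### S2. Properties of the adjusted data

In this section, and in Sections S3, S4 and S6, we condition on $I_1\cup I_2$ and work on the event of Lemma 1. Put $\zeta=\zeta_1+\zeta_2$. For every other gene,

$$r_h=(\beta_h,0)+\mu_h+z_h,\qquad\mu_h=JC\ell_h,\qquad z_h=Je_h.$$

Given $(\ell_h,V_h)$, we have $z_h\sim N(0,\Sigma_h)$. Since $JJ^\top=\operatorname{diag}(I+\hat\Omega\hat\Omega^\top,I)$, it follows that $\Sigma_h\succeq c^{-1}I$ and $\|\Sigma_h\|\lesssim1$. Given $V_h$, the variables $\|\mu_h\|$ and $\|\mu_{h1}\|$ are sub-Gaussian with scales of order $\zeta^{1/2}$ and $\zeta_1^{1/2}$.

By Assumption 1(b) we can write $\Sigma_h=\Sigma_0+D_h+\Delta_h$. Here $\Sigma_0$ is fixed, $D_h\in J\mathcal BJ^\top$ is a function of $V_h$, and $\|\Delta_h\|\lesssim n^{-1/2}$. Moving $\mathbb E D_h$ into $\Sigma_0$, we may assume that $\mathbb E D_h=0$ and $\|\Sigma_0\|+\|D_h\|\lesssim1$.

If $D=JBJ^\top$, then $D^{22}$ is the compression of $B$ to a subspace of codimension $d+K$. So $\|D^{22}\|_F^2\ge\|B\|_F^2-2(d+K)\|B\|^2$. The conditions of Theorems 1 and 4 each imply $\kappa=o(n)$, and then (2) gives

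$$\|D\|^2\lesssim\kappa\|D^{22}\|_n^2\qquad(D\in J\mathcal BJ^\top).\tag{S1}$$

Define $\Xi_h=r_{h2}r_{h2}^\top-\Sigma_0^{22}-D_h^{22}$. For $B\in\mathbb S$,

$$\operatorname{Tr}(B\Xi_h)=\{z_{h2}^\top Bz_{h2}-\operatorname{Tr}(B\Sigma_h^{22})\}+2\mu_{h2}^\top Bz_{h2}+\mu_{h2}^\top B\mu_{h2}+\operatorname{Tr}(B\Delta_h^{22}).$$

Given $V_h$, each term has $\psi_1$-norm $\lesssim(1+\zeta)\|B\|_F$. Thus, conditionally on $V_h$,

$$\|\langle B,\Xi_h\rangle\|_{\psi_1}\lesssim(1+\zeta)\,n^{-1/2}\|B\|_n.\tag{S2}$$

Finally, put $\delta_h=\bar r_h-z_h$. Clipping is bounded and 1-Lipschitz, so

$$\delta_{h2}=\mu_{h2},\qquad\|\delta_{h1}\|\lesssim\|\mu_{h1}\|+L\,1\{\beta_h\ne0\}+\|z_{h1}\|\,1\{\|z_{h1}\|>L\}.\tag{S3}$$

### S3. Proof of Theorem 1

Since $\epsilon\to0$, Lemma 1 applies and $\zeta=O_P(\epsilon^2)$. We may assume that $\zeta\le1$, $b\le n$ and $L^4s\le1$. Let $P$ be the orthogonal projection of $\mathbb S$ onto the range of $\hat A$. Define

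$$\mathcal T=\mathbb E\,D_h^{22}\otimes D_h^{22},\qquad\varrho=\operatorname{Tr}\{(I-P)\mathcal T\}.$$

Thus $\varrho$ is the mean squared distance from a new $D_h^{22}$ to the range of $\hat A$.

**Lemma S1.** *W.h.p., $k\le b$ and $\kappa(A)\lesssim\kappa n^2\lambda^2$. Moreover $\varrho=O_P(b\nu)$.*

*Proof.* Define $\mathcal N:\mathbb S\to\mathbb R^{m/2}$ by $\mathcal NB=m^{-1/2}(\langle N_i,B\rangle)_i$. Write $\mathcal N=\mathcal D+\mathcal E$, where $\mathcal D$ and $\mathcal E$ are built in the same way from $D_h^{22}-D_{h'}^{22}$ and from $\Xi_h-\Xi_{h'}$.

We apply Fact A to the differences $\Xi_h-\Xi_{h'}$ in the Frobenius norm, with $N_0=\dim\mathbb S\asymp n^2$ and $N=\max(m/2,N_0)$, padding with zero vectors. The $\psi_1$ condition is (S2). Since $\|\Xi_h\|_F\le\|r_{h2}\|^2+O(n^{1/2})$, there is a constant $c_1$ with $P(\|\Xi_h\|_F>x)\le e^{-x/c_1}$ for $x\ge c_1n$. The norm condition then follows from a union bound, as $(NN_0)^{1/4}\gtrsim n+\log N$. So w.h.p.

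$$\|\mathcal E\|_{\rm op}^2\lesssim(m+n^2)/(mn),$$

with a factor depending only on $c$. For large $a$ this gives $\|\mathcal E\|_{\rm op}^2\le a\nu/4$.

By the singular value decomposition, $\hat A=\mathcal N^*W$ for a matrix $W$ with $\|W\|\le(a\nu)^{-1/2}$. The map $A^0=\mathcal D^*W$ therefore satisfies $\|A^0-\hat A\|_{\rm op}\le1/2$. It is injective and takes values in $\{D^{22}:D\in J\mathcal BJ^\top\}$, so $k\le b$. By (S1), $\kappa(A^0)\lesssim\kappa$. This bounds $\kappa(A)$ in the full version. In the fast version $\kappa(A)\le n=n^2\lambda^2$ trivially.

The map $\mathcal D(I-P)$ has rank at most $b$ and norm at most $\tfrac32(a\nu)^{1/2}$. Hence $\operatorname{Tr}\{(I-P)\mathcal D^*\mathcal D\}\lesssim b\nu$. Next, $\mathcal D^*\mathcal D$ is an average of bounded independent operators with mean $\mathcal T$, all acting on one space of dimension at most $b$. So $\mathcal D^*\mathcal D-\mathcal T$ has Hilbert–Schmidt norm $O_P(p^{-1/2})$ and trace norm $O_P(b^{1/2}p^{-1/2})$. Since $p^{-1/2}\le\nu$, we get $\varrho=O_P(b\nu)$. ∎

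For the rest of this section and in Section S4, we condition also on $I_3$ and work on the event of Lemma S1.

**Lemma S2.** *For large $n$ and $h\in I_4\cup\{g\}$,*

$$\|\mathbb E(z_hz_h^\top\mid t_h,\ell_h,V_h)\|\lesssim1+\|\mu_h\|^2.$$

*Proof.* The conditional density of $x=\mu_h+z_h$ is proportional to $\exp\{-\phi(x)+\vartheta^\top x\}$, where $\vartheta=\Sigma_h^{-1}\mu_h$ and

$$\phi(x)=\tfrac12x^\top\Sigma_h^{-1}x+\frac{\|A^*(x_2x_2^\top)-t_h'\|}{\sigma}=\sup_{\|w\|\le1}\Big\{\tfrac12x^\top\Sigma_h^{-1}x+\frac{x_2^\top(Aw)x_2}{n\sigma}-\frac{w^\top t_h'}{\sigma}\Big\}.$$

Each quadratic in the supremum has Hessian at least $\{\|\Sigma_h\|^{-1}-2\kappa(A)^{1/2}/(n\sigma)\}I$. By Lemma S1, $\kappa(A)/(n\sigma)^2\lesssim\kappa b\lambda\to0$. Hence $\phi(x)-\|x\|^2/(4\|\Sigma_h\|)$ is convex for large $n$.

By Fact B, the covariance is at most $2\|\Sigma_h\|I$ for every value of $\vartheta$. The mean is zero at $\vartheta=0$ because $\phi$ is even, and its derivative in $\vartheta$ is the covariance. At $\vartheta=\Sigma_h^{-1}\mu_h$ the mean therefore has norm $\lesssim\|\mu_h\|$. The claim follows. ∎

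Put $\epsilon_*^2=\epsilon^2+\kappa\varrho+\zeta$. Lemmas 1 and S1 give $\epsilon_*=O_P(\epsilon)$. Theorem 1 thus follows from the next lemma.

**Lemma S3.** *There is an event $\mathcal G$ of probability tending to one such that, for every unit vector $u$ determined by $(J,V_g)$,*

$$\mathbb E\{\|(\hat\Sigma_g-\Sigma_g)u\|\,1_{\mathcal G}\}\lesssim\epsilon_*.$$

*Proof.* **Step 1: the scores.** The $t_h$ do not involve $\beta_h$, so they are independent and identically distributed. The vector $\xi_h$ is spherically symmetric, and $\|\xi_h\|/\sigma$ is Gamma with shape $k$. It follows that $\mathbb E\,\xi_h\xi_h^\top=\lambda I$ and $\mathbb E(x^\top\xi_h)^4\lesssim\lambda^2\|x\|^4$. Write

$$t_h'=A^*(\Sigma_0^{22}+D_h^{22})+\eta_h,\qquad\eta_h=A^*\Xi_h+\xi_h.$$

The first term is bounded, since $\|A\|_{\rm op}\le3/2$. By (S2) and $\lambda\ge1/n$, we have $\mathbb E\{(x^\top\eta_h)^4\mid V_h\}\lesssim\lambda^2\|x\|^4$.

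Let $S=\mathbb E\,t_ht_h^\top$. Since $\operatorname{Var}(t_h')\succeq\lambda I$ and $\|\mathbb E t_h'\|\lesssim1$, we have $\|S^{-1}\|\lesssim1/\lambda$. The whitened score $v_h=S^{-1/2}t_h$ satisfies $\mathbb E\,v_hv_h^\top=I$. It splits as $v_h^0+v_h^1$, where $v_h^1=S^{-1/2}(0,\eta_h)$ and $v_h^0$ is a function of $V_h$. These parts satisfy

$$\|v_h^0\|^2\lesssim n,\qquad\mathbb E\{(x^\top v_h^1)^4\mid V_h\}\lesssim\|x\|^4,\qquad\mathbb E(x^\top v_h^0)^2\lesssim\|x\|^2.\tag{S4}$$

Consequently $\mathbb E\|v_h\|^4\lesssim nb+b^2\lesssim nb$.

**Step 2: the population regression.** Let $h$ be uniform on $I_4$, so that expectations also average over $\beta_h$. For a random matrix $F_h$ attached to gene $h$, define

$$\Pi F=\sum_jv_{gj}\,\mathbb E(v_{hj}F_h).$$

Bessel's inequality gives $\mathbb E\|\Pi F\|_F^2\le\mathbb E\|F_h\|_F^2$. If $F_h$ is a function of $V_h$, then $\Pi F$ is the best linear predictor of $F_g$ from $t_g$, entry by entry. In particular $\Pi\Sigma_0=\Sigma_0$. We decompose

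$$\bar r_h\bar r_h^\top=\Sigma_0+D_h+\Delta_h+(z_hz_h^\top-\Sigma_h)+(\delta_h\delta_h^\top+\delta_hz_h^\top+z_h\delta_h^\top)$$

and treat the last four terms in turn.

(i) Since $\hat A^*\hat A=I$, we have $\|(A^*\hat A)^{-1}\|\le2$. So $P'=\hat A(A^*\hat A)^{-1}A^*$ is a projection onto the range of $\hat A$ with norm at most 3, and $I-P'=(I-P')(I-P)$. The linear predictor

$$\hat A(A^*\hat A)^{-1}(t_g'-A^*\Sigma_0^{22})=P'D_g^{22}+\hat A(A^*\hat A)^{-1}\eta_g$$

of $D_g^{22}$ thus has mean squared $\|\cdot\|_n$-error $\lesssim\varrho+b\lambda$. The best linear predictor does at least as well. Since $\Pi D-D_g$ lies in $J\mathcal BJ^\top$, inequality (S1) gives

$$\mathbb E\|\Pi D-D_g\|^2\lesssim\kappa(\varrho+b\lambda).$$

(ii) By Cauchy–Schwarz, $\|\Pi\Delta\|\lesssim n^{-1/2}\|v_g\|$. Hence $\mathbb E\|\Pi\Delta-\Delta_g\|^2\lesssim b/n$.

(iii) Write $S^{-1/2}v_g=(\alpha_0,\alpha)$, so that $\mathbb E\|\alpha\|^2\lesssim b/\lambda$ and

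$$v_g^\top v_h=\alpha_0+n^{-1}r_{h2}^\top(A\alpha)r_{h2}+\alpha^\top\xi_h.$$

Odd Gaussian moments vanish, and the Gaussian fourth-moment formula gives

$$\Pi(zz^\top-\Sigma)=2n^{-1}\,\mathbb E\{\Sigma_h\operatorname{diag}(0,A\alpha)\Sigma_h\mid\alpha\}.$$

The mean squared operator norm of this matrix is $\lesssim\kappa(A)b/(n^2\lambda)\lesssim\kappa b\lambda$.

(iv) The matrix $\Pi(\delta z^\top)$ is unchanged if we replace $\delta_hz_h^\top$ by its conditional mean given $(t_h,\ell_h,V_h)$. Apply Cauchy–Schwarz and Lemma S2 to each row of that conditional mean, and then Bessel's inequality. This gives

$$\mathbb E\|\Pi(\delta z^\top)\|_F^2\lesssim\mathbb E\{(1+\|\mu_h\|^2)\|\delta_h\|^2\}.$$

Also $\mathbb E\|\Pi(\delta\delta^\top)\|_F^2\le\mathbb E\|\delta_h\|^4$. By (S3), both bounds are $\lesssim\zeta+L^4s+e^{-L}$.

Together, (i)–(iv) show that

$$\mathbb E\|\Pi(\bar r\bar r^\top)-\Sigma_g\|^2\lesssim\epsilon_*^2.\tag{S5}$$

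**Step 3: sampling error.** Put

$$\Theta=m^{-1}\sum_{h\in I_4}v_hv_h^\top-I,\qquad\hat G=m^{-1}\sum_{h\in I_4}(u^\top\bar r_h)\,\bar r_hv_h^\top,$$

and let $G$ be the mean of $\hat G$ given gene $g$. Then

$$\hat\Sigma_gu=\hat G(I+\Theta)^{-1}v_g,\qquad\Pi(\bar r\bar r^\top)u=Gv_g.$$

By Step 1, $\mathbb E\|\Theta\|_F^2\lesssim nb/p\to0$. So the event $\mathcal G=\{\|\Theta\|\le1/2\}$ holds w.h.p. Since $v_g$ is isotropic and independent of $\Theta$, the vector $x_g=\{(I+\Theta)^{-1}-I\}v_g$ satisfies $\mathbb E(\|x_g\|^21_{\mathcal G})\lesssim nb/p$.

Given $u$, $V_h$ and $\beta_h$, the $L^2$-norm of $\|\bar r_h\|^2(u^\top\bar r_h)^2$ is $\lesssim n(1+L^41\{\beta_h\ne0\})$. Conditional Cauchy–Schwarz and (S4) then give, for fixed $u$ and $x$,

$$\mathbb E\|(\hat G-G)x\|^2\le m^{-1}\,\mathbb E\{(x^\top v_h)^2\|\bar r_h\|^2(u^\top\bar r_h)^2\}\lesssim n\|x\|^2/p.$$

Hence $\mathbb E\|(\hat G-G)v_g\|^2$ and $\mathbb E\|\hat G-G\|_F^2$ are both $\lesssim nb/p$. Also $\|G\|^2\le\sup_{\|w\|=1}\mathbb E(w^\top\bar r_h)^4\lesssim1$, so $\mathbb E\|\hat G\|^2\lesssim1$. Since

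$$\hat\Sigma_gu-Gv_g=(\hat G-G)v_g+\hat Gx_g,$$

Cauchy–Schwarz gives $\mathbb E(\|\hat\Sigma_gu-Gv_g\|1_{\mathcal G})\lesssim(nb/p)^{1/2}$. Combining this with (S5) proves the lemma. ∎

### S4. Proof of Theorem 2

Write $W=\Sigma_g^{22}$, $\hat W=\hat\Sigma_g^{22}$ and $H=W^{-1}\Sigma_g^{21}$. Let $P_-$ be the spectral projection of $\hat W$ for eigenvalues at most $1/(2c)$. Then

$$\hat H-H=\hat W^+(\hat\Sigma_g^{21}-\hat WH)-P_-H.$$

The matrix $\hat\Sigma_g^{21}-\hat WH$ is the lower block of $(\hat\Sigma_g-\Sigma_g)(I_d,-H^\top)^\top$. By Lemma S3, the first term is therefore $O_P(\epsilon)$.

For the second term we use the integral solution of Sylvester's equation (Bhatia, 1997, Section VII.2). Differentiating $e^{x\hat W}P_-e^{-xW}$ in $x$ and using $W\succeq c^{-1}I$ gives

$$P_-H=\int_0^\infty e^{x\hat W}P_-(W-\hat W)e^{-xW}H\,dx.$$

Here $\|e^{x\hat W}P_-\|\le e^{x/(2c)}$. The columns of $e^{-xW}H$ are determined by $(J,V_g)$ and have norm $\lesssim e^{-x/c}$. Applying Lemma S3 under the integral gives $\mathbb E(\|P_-H\|1_{\mathcal G})\lesssim\epsilon_*$. Thus $\|\hat H-H\|_F=O_P(\epsilon)$.

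The matrix $\hat H$ depends on gene $g$ only through $t_g$. Conditionally on the other genes, their added noise and $(t_g,\ell_g,V_g)$, Lemma S2 shows that the mean of $\|(\hat H-H)^\top r_{g2}\|^2$ is

$$\lesssim(1+\|\mu_g\|^2)\|\hat H-H\|_F^2.$$

Since $\|\mu_g\|=O_P(\epsilon)$, we obtain

$$\hat\beta_g=\beta_g+\Psi e_g+O_P(\epsilon),\qquad\Psi=(I_d,-H^\top)J.$$

Lemma S3 with coordinate vectors $u$ also gives

$$\hat M_g=\Sigma_g^{11}-\Sigma_g^{12}H+O_P(\epsilon)=\Psi V_g\Psi^\top+O_P(\epsilon).$$

It remains to compare $\Psi$ with the oracle. Let $\hat C=(\hat\Omega^\top,\hat U^\top)^\top R$, where $R=\hat U^\top U$ is invertible w.h.p. The kernel of $J$ is the column space of $\hat C$, and $JX=(I_d,0)^\top$. So the linear maps sending $X$ to $I_d$ and $\hat C$ to zero are exactly those of the form $(I_d,-H'^\top)J$. Their variance is minimized at $H'=H$. Hence $\Psi$ is the GLS matrix for the design $[X\;\hat C]$ and covariance $V_g$.

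We have $\|\hat C-C\|^2\le\zeta/\gamma_K$, and both $[X\;C]$ and $V_g$ have singular values of order one. So $\Psi$ differs from the oracle GLS matrix by $O_P(\epsilon)$ in norm. Both matrices have $d$ rows and are independent of $e_g$ given $V_g$. This proves the bound in the theorem. The normal limit follows from Slutsky's theorem. ∎

### S5. Proof of Theorem 3

Let $q=\lfloor n/3\rfloor$. We may assume $b\le q$, since otherwise replacing $b$ by $q$ shrinks $\mathcal M$ and changes $\psi$ by a bounded factor.

There is a linear map $G$ from $\mathbb R^b$ to symmetric matrices of order $n-1-q$, and an absolute constant $c_1$, such that

$$\|G(x)\|\le\|x\|,\qquad\|G(x)\|_n\ge\|x\|/c_1.\tag{S6}$$

To construct it, take $b$ independent Gaussian symmetric matrices $G_j$. A net bound over $x$ and $u$ gives $|u^\top(\sum_jx_jG_j)u|\lesssim n^{1/2}$ for all unit $x$ and $u$, w.h.p. A Gaussian matrix with order $n^2$ rows and at most $n$ columns has smallest singular value $\gtrsim n$ w.h.p., so $\|\sum_jx_jG_j\|_F\gtrsim n\|x\|$. Dividing by a multiple of $n^{1/2}$ gives (S6).

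Fix $\tau\le1/2$. For $w\in\mathbb R^q$ and $x\in\mathbb R^b$, define

$$V(w,x)=\begin{pmatrix}1+\tau^2&w^\top&0\\w&I_q&0\\0&0&I+G(x)\end{pmatrix},\qquad V_0=V(0,0).$$

If $\|w\|=\tau$ and $\|x\|\le1/2$, the eigenvalues lie in $[1/2,2]$. A gene with this covariance has blocks $(y^{(1)},y^{(2)},y^{(3)})$ satisfying

$$y^{(1)}=\beta+w^\top y^{(2)}+\varepsilon,$$

where $\varepsilon\sim N(0,1)$, $y^{(2)}\sim N(0,I_q)$ and $y^{(3)}$ are independent. The oracle estimator is $y^{(1)}-w^\top y^{(2)}$, and its variance is 1.

We use two constructions. In each, $w$ denotes the vector belonging to gene $g$, and $\mathcal Y$ denotes all the data except $(y_g^{(1)},y_g^{(2)})$.

*Construction A: too few genes.* Take $\tau^2=\min\{1/4,\,qb/(2p)\}$. Draw $w_1,\dots,w_b$ independently and uniformly from $\{\pm\tau q^{-1/2}\}^q$. Each gene receives a uniform label $j\in\{1,\dots,b\}$ and the covariance $V(w_j,u_j/2)$, where $u_j$ is the $j$th coordinate vector.

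With probability at least $1-e^{-n}$, the matrix $[w_1\cdots w_b]$ has norm bounded by an absolute constant. By (S6), the span of the $V(w_j,u_j/2)-V_0$ then satisfies (2) with an absolute $\kappa_0$.

Add all the labels to $\mathcal Y$. Only the other genes that share the label of $g$ carry information about $w$, and their expected number is at most $p/b$. Each has Kullback–Leibler divergence $\tau^2/2$ from the law in which $y^{(1)}$ is an independent standard normal variable. The mutual information thus satisfies $I(w;\mathcal Y)\le p\tau^2/(2b)\le q/4$.

*Construction B: too few samples.* Take $\tau^2=b/(2n)$. Each gene draws its own $x$ uniformly from $\{\pm\tau b^{-1/2}\}^b$ and has covariance $V((x,0),x)$. By (S6), this model belongs to $\mathcal M$. Only $y_g^{(3)}$ carries information about $w=(x,0)$. Its divergence from $N(0,I)$ is at most $\|G(x)\|_F^2/2$, so $I(w;\mathcal Y)\le n\tau^2/2=b/4$.

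In at least one construction $\tau^2\gtrsim\psi$, and we use that one. There $w$ is uniform on a cube $\{\pm\tau q_0^{-1/2}\}^{q_0}$, with $q_0\in\{q,b\}$, and $I(w;\mathcal Y)\le q_0/4$.

The vector $w$ is sub-Gaussian with variance proxy $\tau^2/q_0$. The Donsker–Varadhan inequality, used as in Russo and Zou (2016), gives

$$\mathbb E\|\mathbb E(w\mid\mathcal Y)\|^2\le2\tau^2I(w;\mathcal Y)/q_0\le\tau^2/2.$$

If $w'$ is a conditionally independent copy of $w$ given $\mathcal Y$, it follows that

$$\mathbb E\|w-w'\|^2\ge\tau^2,\qquad\|w-w'\|^2\le4\tau^2.\tag{S7}$$

Give $\beta_g$ the uniform prior on $[-R_0,R_0]$. Up to an error $O(1/R_0)$ in total variation, $y_g^{(1)}$ is then independent of $(w,\varepsilon,y_g^{(2)},\mathcal Y)$. Letting $R_0\to\infty$, we may treat $f=y_g^{(1)}-\check\beta_g$ as a randomized function of $(\mathcal Y,y_g^{(2)})$. Write $y=y_g^{(2)}$, which is independent of $(w,w',\mathcal Y)$. Then

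$$\check\beta_g-\beta_g^{\rm or}=w^\top y-f,\qquad\check\beta_g-\beta_g=w^\top y-f+\varepsilon.$$

The variables $w^\top y-f$ and $w'^\top y-f$ have the same law, and at least one of them has absolute value at least $|(w-w')^\top y|/2$.

By (S7), $\|w-w'\|^2\ge\tau^2/2$ with probability at least $1/7$. Hence

$$P(|w^\top y-f|\ge\tau/4)\ge\tfrac1{14}\,P\{|N(0,1)|\ge2^{-1/2}\}>1/30.$$

For the second claim, put $\varphi(x)=P(|x+\varepsilon|\le z)$. This function is even and decreasing in $|x|$. The coverage therefore satisfies

$$\mathbb E\varphi(w^\top y-f)\le\tfrac12\varphi(0)+\tfrac12\,\mathbb E\Big[2\Phi\Big\{\frac{z}{(1+\|w-w'\|^2/4)^{1/2}}\Big\}-1\Big]\le\varphi(0)-\delta_z'\tau^2$$

for some $\delta_z'>0$. The last step uses (S7) and $\|w-w'\|\le1$.

In Construction A, restricting the prior to $\mathcal M$ changes these probabilities by $O(e^{-n})$. This is negligible because $\psi\ge1/n$. Each bound holds on average over a prior on $\mathcal M$, and hence for some member of $\mathcal M$. ∎

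### S6. Proof of Theorem 4

Lemma 1 applies. Put

$$\iota_*=\zeta_1^{1/2}+L^4s+e^{-L}+\kappa^{1/2}(1+\zeta)(n^{-1/2}+p^{-1/2}).$$

Since $n^{1/2}/p\le np^{-3/2}+p^{-1/2}$, Lemma 1 gives $\iota_*=O_P(\kappa^{1/2}\iota)$. So $\theta\iota_*=o_P(1)$. We may assume that $\theta\iota_*$ is below a small constant, and in particular that $1+\zeta\le n^{1/2}$.

We work in the Hilbert space $\mathbb R\oplus\mathbb S$, with

$$Z_h=(1,r_{h2}r_{h2}^\top)=Z_h^0+(0,\Xi_h).$$

Here $Z_h^0$ is a bounded function of $V_h$. Let $\mathcal K=\mathbb E\,Z_h\otimes Z_h$ and $\|x\|_{\mathcal K}^2=\mathbb E\langle x,Z_h\rangle^2$. By (S2), $\|\mathcal K\|_{\rm op}\lesssim1$.

For distinct genes, $r_{h2}^\top r_{h'2}$ has $L^8$-norm $\lesssim n^{1/2}+\zeta\lesssim n^{1/2}$, conditionally on $V_h$. By Jensen's inequality, $\mathbb E(\|Z_h\|_{\mathcal K}^4\mid V_h)\lesssim1$. For $x=(x_0,B)$, the variance of a Gaussian quadratic form gives $\|x\|_{\mathcal K}^2\gtrsim\|B\|_n^2/n$. Combining these two facts with (S2),

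$$\mathbb E\{\langle x,Z_h\rangle^2\|Z_h\|_{\mathcal K}^2\}\lesssim\mathbb E\langle x,Z_h^0\rangle^2+(1+\zeta)^2\|B\|_n^2/n\lesssim(1+\zeta)^2\|x\|_{\mathcal K}^2.\tag{S8}$$

Fix $i,j\le d$. By (S1), the map $D^{22}\mapsto D_{ij}$ for $D\in J\mathcal BJ^\top$ is a well-defined linear functional of norm $\lesssim\kappa^{1/2}$. Let $F\in\mathbb S$ be its Riesz representer, and put $x^*=((\Sigma_0)_{ij}-\langle F,\Sigma_0^{22}\rangle,\,F)$. Then $x^*$ has norm $\lesssim\kappa^{1/2}$, and

$$\langle x^*,Z_h\rangle=(\Sigma_h)_{ij}-(\Delta_h)_{ij}+\langle F,\Xi_h\rangle.\tag{S9}$$

The last two terms have $L^4$-norm $\lesssim\iota_*$. In particular $\|x^*\|_{\mathcal K}\lesssim1$.

Let $\omega_h=\bar r_{h1,i}\bar r_{h1,j}-\langle x^*,Z_h\rangle$. By (S3) and (S9), $\omega_h$ equals $z_{h1,i}z_{h1,j}-(\Sigma_h)_{ij}$ plus a remainder of $L^4$-norm $\lesssim\iota_*+L^21\{\beta_h\ne0\}$. The Gaussian fourth-moment formula gives

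$$\big|\mathbb E[\{z_{h1,i}z_{h1,j}-(\Sigma_h)_{ij}\}\langle(x_0,B),Z_h\rangle]\big|\lesssim\|B\|/n\le n^{-1/2}\|B\|_n.$$

Applying Cauchy–Schwarz to the remainder, we conclude that

$$m^{-1}\sum_h\|\mathbb E(\omega_hZ_h)\|_{\mathcal K}\lesssim\iota_*,\qquad m^{-1}\sum_h\mathbb E(\omega_h^2\|Z_h\|_{\mathcal K}^2)\lesssim1.\tag{S10}$$

Entry $(i,j)$ of $f_h(r)$ equals $\langle x^*+x_h,(1,rr^\top)\rangle$, where $x_0=-x^*$ and, with $\eta=\theta/m$,

$$x_h=x_{h-1}+\eta\,(\omega_h-\langle x_{h-1},Z_h\rangle)Z_h=(I-\eta\mathcal K)x_{h-1}+\eta\,\mathbb E(\omega_hZ_h)+\eta\,\chi_h.$$

The $\chi_h$ defined by this identity are martingale differences. Let $R_1=\max_{h\le m}\mathbb E\|x_h\|_{\mathcal K}^2$, which is finite. By (S8) and (S10),

$$\eta^2\sum_h\mathbb E\|\chi_h\|_{\mathcal K}^2\lesssim\frac{\theta^2}{m}\{1+(1+\zeta)^2R_1\}\lesssim(\theta\iota_*)^2(1+R_1).$$

Since $\eta\to0$, the operator $I-\eta\mathcal K$ is eventually a contraction for $\|\cdot\|_{\mathcal K}$. Unrolling the recursion and using orthogonality of martingale differences gives

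$$\mathbb E\|x_h\|_{\mathcal K}^2\lesssim\|(I-\eta\mathcal K)^hx^*\|_{\mathcal K}^2+(\theta\iota_*)^2(1+R_1).$$

Maximizing over $h$ shows that $R_1\lesssim1$. Now take $h=m$ and use $x(1-\eta x)^{2m}\le1/\theta$ for $0\le x\le1/\eta$. This gives

$$\mathbb E\|x_m\|_{\mathcal K}^2\lesssim\kappa/\theta+(\theta\iota_*)^2.$$

Gene $g$ is independent of $x_m$, so $\langle x_m,Z_g\rangle=o_P(1)$. Together with (S9), this shows that $\tilde M_g=\Sigma_g^{11}+o_P(1)$.

Finally, $r_{g1}-\beta_g=\mu_{g1}+z_{g1}$. Here $\mu_{g1}=o_P(1)$, and given $V_g$ we have $z_{g1}\sim N(0,\Sigma_g^{11})$ with $\Sigma_g^{11}\succeq c^{-1}I_d$. Slutsky's theorem completes the proof. ∎
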